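# The Worst-Case Price of Statistically Robust Decisions in Utility Preference Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Xu proved, under a uniform Lipschitz condition, that the law of the estimated optimal value of a utility preference robust optimization (PRO) model is Lipschitz in the law of the data under the Kantorovich metric. Optimal decisions need not share this property. We determine how robust a decision can be made if it may be randomized and may have expected regret $\epsilon$ in the large sample limit.

Let $X$ be any compact metric space of decisions, and let the ambiguity set consist of increasing continuous utility functions with a common linear growth bound. We show that the best Lipschitz constant, in the worst case over continuous payoff functions that are 1-Lipschitz in the data for some norm, lies between $c\Lambda_{120\epsilon}\Gamma(X)/\epsilon$ and $2\Lambda_{\epsilon/2}\Gamma(X)/\epsilon$. Here $c>0$ is universal, $\Lambda_\alpha$ is the Lipschitz modulus of the worst case expected utility up to an additive error $\alpha$, and $\Gamma(X)$ is Talagrand's chaining functional $\gamma_{1,2/3}$. If $0<\Lambda_0<\infty$ and $\epsilon$ is small, the order is $\Lambda_0\Gamma(X)/\epsilon$, also when only the Euclidean norm is allowed. No concavity, uniqueness of solutions or second order growth is assumed. The upper bound is attained by a nested logit rule, and the lower bound holds for all estimators.

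**Keywords.** PRO, quantitative statistical robustness, approximately optimal decisions, generic chaining, nested logit

## 1 Introduction

Consider the utility preference robust optimization model

$$\text{(PRO)}\qquad \vartheta(P):=\max_{x\in X}v(x,P),\qquad v(x,P):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))], \tag{1.1}$$

in which $x$ is a decision, $\xi$ is a random vector with law $P$, $f$ is a payoff function, and $\mathcal U$ collects the utility functions compatible with what is known about the decision maker. Such models were developed by Armbruster and Delage [1] and Hu and Mehrotra [12].

In applications $P$ is replaced by a sample, which may come from a perturbed law $Q$. Following Hampel [11], Cont et al. [5] and Krätschmer et al. [13], an estimator is called statistically robust if its law changes little when $P$ is replaced by a nearby $Q$. Guo and Xu [9, Theorem 4.2] made this quantitative for the estimated optimal value $\hat\vartheta_N$. If $u(f(x,\cdot))$ is $L$-Lipschitz uniformly in $x$ and $u$, then, under integrability conditions and for every sample size $N$,

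$$\mathsf d_K\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big)\le L\,\mathsf d_K(P,Q), \tag{1.2}$$

where $\mathsf d_K$ is the Kantorovich metric. Similar bounds are now available for risk measures [23] and distributionally robust models [24].

What is implemented, however, is the decision, and here much less is known. The qualitative result for decisions in [9] requires unique solutions, and its authors remark that a quantitative version would rest on further conditions that are hard to justify. Later work [10, 25] obtains quantitative bounds under regularity or convexity conditions that make the exact solution stable. For convex programs, the *set* of $\epsilon$-optimal solutions is Lipschitz stable [17]. These results do not cover general PRO models, for example those with S-shaped utilities.

The difficulty is already visible for $X=\{0,1\}$, $f(x,\xi)=x\xi$, $u(t)=t$ and $P=\delta_t$, where the optimal decision jumps as $t$ crosses zero. A deterministic estimator satisfying the analogue of (1.2) cannot depend on $t$ at all. One must therefore allow both randomization and a loss of optimality. This leads to the question of this paper: *if an expected loss $\epsilon$ is tolerated, what is the least constant $L$ with which a decision can satisfy (1.2)?*

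The closest earlier result is due to Epasto et al. [7]. They show that an $\epsilon$-optimal lottery over $m$ alternatives has best Lipschitz constant of order $(\log m)/\epsilon$, from the maximum norm of the scores to total variation. This order is attained by the exponential mechanism [16]. Goldberg et al. [8] study a related trade-off for selecting several candidates, and Kumabe and Yoshida [14] use the Kantorovich metric to measure the stability of randomized graph algorithms. We know of no earlier characterization for general metric spaces of decisions.

Our results are the following.

- For every compact metric space $X$ and every set $\mathcal U$ of increasing continuous utilities with a common linear growth bound, we determine the least constant in the worst case over continuous payoffs that are 1-Lipschitz in the data for some norm (Theorem 2.1). Up to universal constants, in its value and in the tolerance, it is $1/\epsilon$ times the product of a modulus of $\mathcal U$ and a chaining functional of $X$. For Euclidean data we prove this when the worst case expected utility is Lipschitz and $\epsilon$ is small.

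- We identify how the scales of $X$ combine. A choice among $m_j$ options at distance $r_j$ costs $r_j\log m_j$, and the total cost of nested choices is $\big(\sum_j(r_j\log m_j)^{2/3}\big)^{3/2}$. This can exceed the sum of the individual costs by an unbounded factor, because one perturbation of the data can act on all scales at once.

- We obtain matching bounds for stochastic programs that are also Lipschitz in the decision (Corollary 4.1). For portfolio selection with $n\ge19$ assets, uniformly Lipschitz utilities that rise from 0 to 1 on $[0,1]$ and are constant elsewhere, and $\epsilon$ small in terms of $n$, the least constant is of order $n/\epsilon$. With uniformly Lipschitz concave utilities it is $O(\sqrt n/\epsilon)$ (Theorem 5.1).

Several ingredients come from elsewhere. The nested logit model is McFadden's [15], and multiscale exponential weights are used in online optimization [3, 4]. The greedy partition in the appendix follows Talagrand [21]. The integration by parts in our lower bound is the fingerprinting method of differential privacy [2, 6, 20], and the bounded product with which we combine scales is a device of Salem and Zygmund [18].

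Section 2 gives the definitions and the main theorem. Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 treats two applications.

## 2 Problem setup

Throughout, $(X,d)$ is a compact metric space with at least two points, $\Delta(A)$ is the diameter of $A\subset X$, and $\mathscr P(X)$ is the set of Borel probability measures on $X$. The letters $c,C$ denote positive universal constants which may change from line to line, and $\asymp$ means equality up to such constants.

On any of the metric spaces below, $\mathsf d_K(P,Q)$ is the supremum of $\int g\,d(P-Q)$ over 1-Lipschitz functions $g$. Equivalently, it is the least expected distance in a coupling of $P$ and $Q$. We write $\mathcal M(\mathbb R^k)$ and $\mathcal M(I)$ for the laws with finite first moment on $\mathbb R^k$ and on an interval $I$.

**Assumption 2.1** *The ambiguity set $\mathcal U$ is a nonempty set of nondecreasing continuous functions on a nondegenerate closed interval $I\subset\mathbb R$, and $\sup_{u\in\mathcal U,\,t\in I}|u(t)|/(1+|t|)<\infty$.*

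This assumption is in force throughout. It makes the worst case expected utility

$$\varrho(\sigma):=\inf_{u\in\mathcal U}\int u\,d\sigma,\qquad\sigma\in\mathcal M(I),$$

finite, concave, upper semicontinuous, and monotone for first order stochastic dominance.

Given a norm on $\mathbb R^k$, a payoff $f:X\times\mathbb R^k\to I$ is *admissible* if it is continuous and

$$|f(x,\xi)-f(x,\xi')|\le\|\xi-\xi'\|\qquad\text{for all }x,\xi,\xi'.$$

Then $(x,P)\mapsto P\circ f(x,\cdot)^{-1}$ is continuous, and 1-Lipschitz in $P$. Since $v(x,P)=\varrho(P\circ f(x,\cdot)^{-1})$, both $v$ and $\vartheta$ are upper semicontinuous, and the maximum in (1.1) is attained.

**Definition 2.1 (Robust and $\epsilon$-optimal estimators)** *An estimator is a sequence of Markov kernels from $(\mathbb R^k)^N$ to $X$, $N\ge1$. Let $\mu_N(P)\in\mathscr P(X)$ be the law of its output on an iid sample of size $N$ from $P$. The estimator is $L$-robust if*

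$$\mathsf d_K(\mu_N(P),\mu_N(Q))\le L\,\mathsf d_K(P,Q)\qquad\text{for all }N\text{ and all }P,Q\in\mathcal M(\mathbb R^k).$$

*It is $\epsilon$-optimal if $\limsup_{N}R_N(P)\le\epsilon$ for every $P\in\mathcal M(\mathbb R^k)$, where*

$$R_N(P):=\vartheta(P)-\int_Xv(x,P)\,\mu_N(P)(dx).$$

In the regret $R_N$, the worst case utility is chosen after the decision has been drawn. Randomization therefore provides no hedge against the ambiguity of preferences.

Let $L(\epsilon;f)\in[0,\infty]$ be the infimum of those $L$ for which an $L$-robust $\epsilon$-optimal estimator exists. Let $L^*(\epsilon)$ be the supremum of $L(\epsilon;f)$ over all $k$, all norms on $\mathbb R^k$ and all admissible $f$. Let $L_2^*(\epsilon)$ be the same supremum with only the Euclidean norm allowed, as in [9].

Two quantities enter the answer. The first depends only on $\mathcal U$. For $\alpha\ge0$, let $\Lambda_\alpha\in[0,\infty]$ be the least constant such that

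$$|\varrho(\sigma)-\varrho(\sigma')|\le\alpha+\Lambda_\alpha\,\mathsf d_K(\sigma,\sigma')\qquad\text{for all }\sigma,\sigma'\in\mathcal M(I). \tag{2.1}$$

A common Lipschitz constant of the utilities bounds $\Lambda_0$, but none need exist. For instance, if $\mathcal U$ consists of all continuous increasing concave functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$, then $\varrho$ is the mean and $\Lambda_0=1$.

The second quantity depends only on $X$. A sequence $(\mathcal A_l)_{l\ge0}$ of successively finer partitions of $X$ is *admissible* if $\mathcal A_0=\{X\}$ and $|\mathcal A_l|\le2^{2^l}$. Let $A_l(x)$ be the cell of $\mathcal A_l$ containing $x$, and put

$$\Gamma(X):=\Big(\inf_{(\mathcal A_l)}\ \sup_{x\in X}\ \sum_{l\ge0}\big(2^l\Delta(A_l(x))\big)^{2/3}\Big)^{3/2}. \tag{2.2}$$

This is the functional $\gamma_{1,2/3}(X,d)$ in the notation of [22].

**Theorem 2.1 (The price of robust decisions)** *Let $X$ be a compact metric space with at least two points and let Assumption 2.1 hold. With the convention $0\cdot\infty=0$, the following statements are true.*

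*(i) For every $\epsilon>0$,*

$$c\,\frac{\Lambda_{120\epsilon}\,\Gamma(X)}{\epsilon}\le L^*(\epsilon)\le2\,\frac{\Lambda_{\epsilon/2}\,\Gamma(X)}{\epsilon}.$$

*(ii) If $0<\Lambda_0<\infty$, there is $\epsilon_0>0$, depending only on $\mathcal U$, such that for $0<\epsilon\le\epsilon_0$,*

$$c\,\frac{\Lambda_0\,\Gamma(X)}{\epsilon}\le L_2^*(\epsilon)\le L^*(\epsilon)\le\frac{\Lambda_0\,\Gamma(X)}{\epsilon}.$$

*(iii) Suppose that $\varrho$ is not constant. Then $L^*(\epsilon)<\infty$ for all $\epsilon>0$ if and only if $\varrho$ is uniformly continuous under $\mathsf d_K$ and $\Gamma(X)<\infty$.*

The proof is completed in Section 4.3.

**Example 2.1 (Values of $\Gamma$)**

(a) If $X$ contains more than $2^{2^l}$ points at mutual distance at least $r$, two of them share a cell of $\mathcal A_l$, so $\Gamma(X)\ge2^lr$. For $m$ points at mutual distance 1 we have $\Gamma(X)\asymp\log m$, which is the order found in [7].

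(b) A set of diameter $D$ in an $n$-dimensional normed space can be covered by $2^{2^l}$ balls of radius $D\min\{1,3\cdot2^{-2^l/n}\}$. Taking common refinements and summing gives $\Gamma(X)\le CnD$. So $\Gamma(X)$ is finite for every compact $X\subset\mathbb R^n$. By (a), the order $n$ is attained by the unit ball.

(c) Let $X=\{0,1\}^n$, $n\ge2$, with $d(x,x')=\max_i|x_i-x_i'|/i$. Fixing the first $2^l$ coordinates at level $l\ge1$ bounds the sum in (2.2) by $C\log n$. Conversely, if $2^l<n$, a cell of diameter less than $1/(2^l+1)$ fixes $2^l+1$ coordinates, so such cells of $\mathcal A_l$ cover at most half of $X$. Averaging over $x$ gives $\Gamma(X)\asymp(\log n)^{3/2}$. Here the bound in (a) is $O(1)$, and adding the scales with exponent 1 would give only $\log n$.

## 3 A statistically robust decision rule

We first construct a stable way of approximately maximizing an arbitrary continuous function.

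**Proposition 3.1 (Nested logit rule)** *Let $\Gamma(X)<\infty$ and $\epsilon>0$. There is a map $\Phi_\epsilon:C(X)\to\mathscr P(X)$ such that for all $F,F'\in C(X)$,*

$$\int F\,d\Phi_\epsilon(F)\ge\max_XF-\epsilon,\qquad\mathsf d_K(\Phi_\epsilon(F),\Phi_\epsilon(F'))\le\frac{\Gamma(X)}{\epsilon}\|F-F'\|_\infty. \tag{3.1}$$

**Proof.** Since $\log2<1$, there are a number $S$ with $S^{3/2}\log2\le\Gamma(X)$ and an admissible sequence for which all the sums in (2.2) are at most $S$.

*Step 1: the rule on a finite set.* Let $Y\subset X$ be finite, and restrict the partitions to $Y$. The sums do not increase, and all cells are singletons from some level on. We regard cells at different levels as distinct. Put $t:=\epsilon/(2S\log2)$, and give each non-singleton cell $A$ of level $l$ the temperature

$$\tau_A:=t\,2^{-l/3}\Delta(A)^{2/3}.$$

It is chosen so that

$$\frac{2^l\tau_A}{t}=\frac{t^2\Delta(A)^2}{\tau_A^2}=\big(2^l\Delta(A)\big)^{2/3}. \tag{3.2}$$

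Define recursively

$$V_{\{y\}}:=F(y),\qquad V_A:=\tau_A\log\sum_Be^{V_B/\tau_A},\qquad\pi(B|A):=e^{(V_B-V_A)/\tau_A},$$

where $B$ runs over the cells of level $l+1$ inside $A$. Start at $A_0=Y$ and draw $A_{l+1}$ from $\pi(\cdot|A_l)$ until a singleton $A_T=\{y\}$ is reached. Let $\Phi^Y(F)$ be the law of $y$.

*Step 2: regret.* The difference $V_A-\sum_B\pi(B|A)V_B$ equals $\tau_A$ times the entropy of $\pi(\cdot|A)$, so it is at most $\tau_A2^{l+1}\log2$. Also $V_Y\ge\max_YF$. By telescoping and (3.2),

$$\max_YF-\mathbb EF(y)\le2\log2\ \mathbb E\sum_{l<T}2^l\tau_{A_l}\le2tS\log2=\epsilon.$$

*Step 3: sensitivity.* Replace $F$ by $F+sH$ and differentiate in $s$. By induction, $dV_A/ds=\mathbb E[H(y)\mid y\in A]$. Let $H_l:=\mathbb E[H(y)\mid A_{l\wedge T}]$, which is a martingale. The logarithmic derivative of the probability of $y$ is $\sum_{l<T}(H_{l+1}-H_l)/\tau_{A_l}$.

Let $g$ be 1-Lipschitz and let $g_A$ be the midpoint of its range on $A$, so that $|g-g_A|\le\Delta(A)/2$ on $A$. Since $H_{l+1}-H_l$ has conditional mean zero given $A_l$,

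$$\frac d{ds}\mathbb Eg(y)=\mathbb E\sum_{l<T}\frac{g(y)-g_{A_l}}{\tau_{A_l}}(H_{l+1}-H_l).$$

The Cauchy–Schwarz inequality, the orthogonality of martingale increments and (3.2) give

$$\Big|\frac d{ds}\mathbb Eg(y)\Big|\le\Big(\mathbb E\sum_{l<T}\frac{\Delta(A_l)^2}{4\tau_{A_l}^2}\Big)^{1/2}\Big(\mathbb E\sum_{l<T}(H_{l+1}-H_l)^2\Big)^{1/2}\le\frac{\sqrt S}{2t}\|H\|_\infty.$$

Here $\sqrt S/(2t)=S^{3/2}\log2/\epsilon\le\Gamma(X)/\epsilon$. Taking $H=F'-F$ and integrating over $s\in[0,1]$ proves the second inequality of (3.1) for $\Phi^Y$.

*Step 4: passage to $X$.* Let $Y_j$ be a finite $1/j$-net of $X$. The maps $\Phi^{Y_j}$ are equi-Lipschitz from the separable space $C(X)$ to the compact space $(\mathscr P(X),\mathsf d_K)$. A subsequence converges pointwise, and its limit satisfies (3.1). ■

If $\Lambda_\alpha<\infty$, define

$$\varrho_\alpha(\sigma):=\inf_{\sigma'}\{\varrho(\sigma')+\Lambda_\alpha\mathsf d_K(\sigma,\sigma')\},\qquad v_\alpha(x,P):=\varrho_\alpha(P\circ f(x,\cdot)^{-1}).$$

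The functional $\varrho_\alpha$ is $\Lambda_\alpha$-Lipschitz, and $\varrho-\alpha\le\varrho_\alpha\le\varrho$ by (2.1). In particular $v_0=v$. We write $P_N$ and $Q_N$ for the empirical measures of samples from $P$ and $Q$.

**Theorem 3.1 (Quantitative statistical robustness of decisions)** *Let $f$ be admissible, $\epsilon>0$ and $\alpha\ge0$, and suppose that $\Gamma(X)$ and $\Lambda_\alpha$ are finite. The estimator which draws its decision from $\Phi_\epsilon(v_\alpha(\cdot,P_N))$ has the following properties.*

*(i) It is $\Lambda_\alpha\Gamma(X)/\epsilon$-robust.*

*(ii) For all $N$ and all $P,Q\in\mathcal M(\mathbb R^k)$,*

$$\vartheta(P)-\int v(x,P)\,\mu_N(Q)(dx)\le\epsilon+\alpha+2\Lambda_\alpha\,\mathbb E\,\mathsf d_K(Q_N,P).$$

*In particular, it is $(\epsilon+\alpha)$-optimal.*

**Proof.** The function $v_\alpha(\cdot,P)$ is continuous, and

$$\|v_\alpha(\cdot,P)-v_\alpha(\cdot,Q)\|_\infty\le\Lambda_\alpha\mathsf d_K(P,Q). \tag{3.3}$$

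Hence the estimator depends continuously on the sample and is a Markov kernel.

Part (i). Draw $N$ independent pairs $(\xi^i,\tilde\xi^i)$ from an optimal coupling of $P$ and $Q$. Joint convexity of $\mathsf d_K$, (3.1) and (3.3) give

$$\mathsf d_K(\mu_N(P),\mu_N(Q))\le\frac{\Lambda_\alpha\Gamma(X)}\epsilon\,\mathbb E\,\frac1N\sum_{i=1}^N\|\xi^i-\tilde\xi^i\|=\frac{\Lambda_\alpha\Gamma(X)}\epsilon\,\mathsf d_K(P,Q).$$

Part (ii). Given the sample, the expected regret for $v_\alpha(\cdot,Q_N)$ is at most $\epsilon$. Passing to $v_\alpha(\cdot,P)$ adds at most $2\Lambda_\alpha\mathsf d_K(Q_N,P)$, and passing to $v(\cdot,P)$ adds at most $\alpha$. Finally, $\mathbb E\,\mathsf d_K(P_N,P)\to0$ for every $P$ with finite first moment. ■

The constant in (i) involves no modulus of continuity of $f$ in $x$. We make no claim of computational efficiency, since the setting includes global optimization of arbitrary continuous functions.

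## 4 Optimality of the rule

### 4.1 Separated trees

**Definition 4.1** *A separated tree $\mathcal T$ is a rooted tree of subsets of a finite set $Y\subset X$, whose root is $Y$ and whose leaves are the singletons. Each internal node $A$ is partitioned into $2^{M_A}$ children, where $M_A\ge1$ is an integer, and carries a scale $r_A>0$ such that:*

*(a) points in different children of $A$ are at distance at least $r_A$;*

*(b) $r_B\le r_A/2$ for every internal child $B$ of $A$.*

*The size of the tree is*

$$S(\mathcal T):=\min_{y\in Y}\sum_{A\ni y}(r_AM_A)^{2/3},$$

*where the sum runs over internal nodes. A single point is a tree of size zero.*

**Lemma 4.1** *For every $0<\gamma<\Gamma(X)$ there is a separated tree in $X$ with $S(\mathcal T)^{3/2}\ge c\gamma$. If distinct points of $X$ are at distance at least $\rho\ge0$, all its scales can be taken to be at least $\rho/128$.*

The proof is an adaptation of [21] and is given in the appendix.

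### 4.2 A multiscale fingerprinting inequality

Fix a separated tree with root $Y$ and size $S>0$, and put $\eta:=\min_Ar_A/4$. Distinct points of $Y$ are at distance at least $4\eta$.

Suppose that we are given a finite set $\Omega$ and functions $q_\omega:Y\to[0,1]$, $\omega\in\Omega$. For $w\in\mathscr P(\Omega)$, define

$$p_w(x):=\begin{cases}\sum_\omega w(\omega)q_\omega(y)&\text{if }d(x,y)<\eta\text{ for some }y\in Y,\\0&\text{otherwise,}\end{cases}$$

and

$$\operatorname{gap}_w(x):=\max_Yp_w-p_w(x).$$

We write $\|w-w'\|_{TV}:=\frac12\|w-w'\|_1$. The next lemma is the main step of the lower bound.

**Lemma 4.2** *One can choose $\Omega$ and $(q_\omega)$ with the following property. For every $\theta\in(0,1/40]$ there is a random element $W$ of $\mathscr P(\Omega)$ such that every map $\Phi:\mathscr P(\Omega)\to\mathscr P(X)$ with $\mathsf d_K(\Phi(w),\Phi(w'))\le\kappa\|w-w'\|_{TV}$ satisfies*

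$$\mathbb E\int\operatorname{gap}_W\,d\Phi(W)\ge2\theta-2400\,\kappa\,\theta^2S^{-3/2}. \tag{4.1}$$

**Proof.** *Step 1: cutoff functions.* For a non-root node $B$ with parent $B^-$, let

$$\psi_B(x):=\min\{1,(2-4d(x,B)/r_{B^-})_+\}.$$

This function is $4/r_{B^-}$-Lipschitz. It equals 1 when $d(x,B)\le r_{B^-}/4$ and vanishes when $d(x,B)\ge r_{B^-}/2$.

By (a), the cutoffs of two siblings are never both positive. By (b), if the cutoff of a child of $B$ is positive at $x$, then $\psi_B(x)=1$. Hence the nodes with $\psi_B(x)>0$ form a path descending from the root, and only the last of them can have $\psi_B(x)<1$. In particular, every $\psi_B$ is constant on the open ball of radius $\eta$ around each $y\in Y$.

We claim that

$$|c_B|\le r_{B^-}\text{ for all }B\quad\Longrightarrow\quad\sum_Bc_B\psi_B\ \text{ is 24-Lipschitz.} \tag{4.2}$$

Let $t=d(x,x')$. By (b), the nodes with $r_{B^-}\le4t$ contribute at most $8t$ in absolute value at each of $x$ and $x'$. For any other node, $|\psi_B(x)-\psi_B(x')|\le4t/r_{B^-}<1$. If this difference is nonzero, one of the two values lies in $(0,1)$. That happens for at most two nodes, each of which contributes at most $4t$. This proves (4.2).

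Label the children of each internal node $A$ bijectively by vectors $e(B)\in\{-1,1\}^{M_A}$, and put

$$\phi_{A,j}:=\sum_{B:\,B^-=A}e_j(B)\psi_B,\qquad1\le j\le M_A.$$

These functions take values in $[-1,1]$.

*Step 2: scenarios.* Define $b_A\ge0$ from the root downwards by

$$b_A^2:=\min\Big\{(r_AM_A)^{2/3}/S,\ 1-\sum_{A'\supsetneq A}b_{A'}^2\Big\}.$$

By the definition of $S$,

$$\sum_{A\ni y}b_A^2=1\quad(y\in Y),\qquad\frac{b_A^3}{M_A}\le\frac{r_A}{S^{3/2}}. \tag{4.3}$$

Let $\Omega$ be the set of families $\omega=(j_A,s_A)_A$, indexed by the internal nodes, with $1\le j_A\le M_A$ and $s_A\in\{-1,1\}$. With $\mathrm i=\sqrt{-1}$, put

$$H_\omega(x):=\operatorname{Im}\prod_A\big(1+\mathrm i\,b_As_A\phi_{A,j_A}(x)\big).$$

For each $x$, the factors different from 1 lie on one path. So (4.3) gives $|H_\omega|\le\exp(1/2)<2$. Let $q_\omega$ be the restriction of $(2+H_\omega)/4$ to $Y$.

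Put $\lambda:=20\theta\le1/2$. Let $z=(z_{A,j})$ have independent coordinates, uniform on $[-1,1]$, and let $W:=w_z$, where

$$w_z(\omega):=\prod_A\frac{1+\lambda b_As_Az_{A,j_A}}{2M_A}. \tag{4.4}$$

*Step 3: linearization.* Put

$$t_A(x):=\frac{b_A^2}{M_A}\sum_jz_{A,j}\phi_{A,j}(x),\qquad T_z:=\sum_At_A.$$

The pairs $(j_A,s_A)$ are independent under $w_z$, so

$$\sum_\omega w_z(\omega)H_\omega=\operatorname{Im}\prod_A(1+\mathrm i\lambda t_A).$$

Since $\sum_A|t_A|\le1$, expanding the product shows that this differs from $\lambda T_z$ by at most $\sinh\lambda-\lambda\le\lambda/20$. Moreover $p_w\le\sum_\omega w(\omega)(2+H_\omega)/4$ on $X$, with equality on $Y$. Therefore

$$\operatorname{gap}_{w_z}(x)\ge\frac\lambda4\Big(\max_YT_z-T_z(x)-\frac1{10}\Big),\qquad x\in X. \tag{4.5}$$

Descend the tree by choosing at each node $A$ the child labelled $(\operatorname{sign}z_{A,j})_j$. The event that $A$ is visited is independent of $(z_{A,j})_j$, and $\mathbb E|z_{A,j}|=1/2$. Evaluating $T_z$ at the resulting leaf and using (4.3), we obtain

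$$\mathbb E\max_YT_z\ge\tfrac12. \tag{4.6}$$

*Step 4: a stable rule correlates little with $z$.* We show that

$$\mathbb E\int T_z\,d\Phi(w_z)\le24\,\kappa\,\lambda\,S^{-3/2}. \tag{4.7}$$

The vectors $w_z$ form a compact subset of the relative interior of the simplex $\mathscr P(\Omega)$. Near this set we may convolve $\Phi$ with a smooth probability kernel of small support. This preserves $\kappa$ and changes the left side of (4.7) arbitrarily little. So we may assume that $\Phi$ is smooth there.

Let $J_{z,\omega}(g)$ be the derivative of $w\mapsto\int g\,d\Phi(w)$ at $w_z$ in the direction $\delta_\omega-w_z$. It is linear in $g$, and

$$|J_{z,\omega}(g)|\le\kappa\operatorname{Lip}(g). \tag{4.8}$$

By (4.4), $\partial w_z(\omega)/\partial z_{A,j}=w_z(\omega)\ell_{A,j}(\omega)$, where

$$\ell_{A,j}(\omega):=\mathbf 1\{j_A=j\}\frac{\lambda b_As_A}{1+\lambda b_As_Az_{A,j}},\qquad|\ell_{A,j}|\le2\lambda b_A.$$

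As $\sum_\omega w_z(\omega)\ell_{A,j}(\omega)=0$, we can write

$$\frac{\partial w_z}{\partial z_{A,j}}=\sum_\omega w_z(\omega)\ell_{A,j}(\omega)(\delta_\omega-w_z).$$

Now apply the identity $\int_{-1}^1s\,h(s)\,ds=\int_{-1}^1\frac{1-s^2}2h'(s)\,ds$ in each coordinate of $z$:

$$\begin{aligned}\mathbb E\int T_z\,d\Phi(w_z)&=\mathbb E\sum_{A,j}\frac{b_A^2}{M_A}\,\frac{1-z_{A,j}^2}2\,\frac\partial{\partial z_{A,j}}\int\phi_{A,j}\,d\Phi(w_z)\\&=\mathbb E\sum_\omega w_z(\omega)J_{z,\omega}(g_{z,\omega}),\end{aligned}$$

where

$$g_{z,\omega}:=\sum_A\frac{b_A^2}{M_A}\,\frac{1-z_{A,j_A}^2}2\,\ell_{A,j_A}(\omega)\,\phi_{A,j_A}.$$

For a child $B$ of $A$, the coefficient of $\psi_B$ in $g_{z,\omega}$ has absolute value at most $\lambda b_A^3/M_A$. By (4.3) this is at most $\lambda S^{-3/2}r_A$. By (4.2), $g_{z,\omega}$ is $24\lambda S^{-3/2}$-Lipschitz, and (4.8) yields (4.7).

By (4.5)–(4.7), the left side of (4.1) is at least $\frac\lambda4\big(\frac25-24\kappa\lambda S^{-3/2}\big)$. Substituting $\lambda=20\theta$ finishes the proof. ■

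### 4.3 Lower bounds for the PRO model

We now realize the selection problem of Lemma 4.2 inside a PRO model with the prescribed ambiguity set. For Euclidean data we need one more notion.

A *move* consists of a mass $m\in(0,1]$, outcomes $a<a+h$ in $I$, and a finitely supported measure $\sigma_*$ on $I$ of mass $1-m$. It has *gain* $G>0$ if the function

$$\chi(p):=\varrho\big(\sigma_*+m(1-p)\delta_a+mp\,\delta_{a+h}\big) \tag{4.9}$$

satisfies $\chi(p')-\chi(p)\ge G(p'-p)$ for all $0\le p\le p'\le1$.

**Theorem 4.1 (Lower bounds for all estimators)** *Let a separated tree in $X$ of size $S>0$ be given, with $\eta$ as in Section 4.2.*

*(i) Let $\sigma,\sigma'\in\mathcal M(I)$ satisfy $G:=|\varrho(\sigma)-\varrho(\sigma')|>0$, and put $D:=\mathsf d_K(\sigma,\sigma')$. There is a payoff $f$, admissible for the maximum norm, such that*

$$L(\epsilon;f)\ge c\,\frac GD\,\frac{S^{3/2}}\epsilon\qquad\text{for }0<\epsilon\le G/120.$$

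*(ii) Given a move with gain $G$, there is a payoff $f$, admissible for the Euclidean norm and $(h/\eta)$-Lipschitz in $x$, such that*

$$L(\epsilon;f)\ge c\,\frac G{mh}\,\frac{S^{3/2}}\epsilon\qquad\text{for }0<\epsilon\le G/40.$$

**Proof.** Both parts use the same reduction. Suppose that laws $P^w$, $w\in\mathscr P(\Omega)$, satisfy

$$\mathsf d_K(P^w,P^{w'})\le\kappa_0\|w-w'\|_{TV},\qquad\vartheta(P^w)-v(x,P^w)\ge\gamma_1\operatorname{gap}_w(x)-\gamma_0, \tag{4.10}$$

where $\gamma_1>0$, $\gamma_0\ge0$ and $\theta:=(\epsilon+\gamma_0)/\gamma_1\le1/40$. Given an $L$-robust $\epsilon$-optimal estimator, apply Lemma 4.2 to $\Phi(w)=\mu_N(P^w)$. For every $N$,

$$\mathbb ER_N(P^W)\ge\gamma_1\big(2\theta-2400L\kappa_0\theta^2S^{-3/2}\big)-\gamma_0.$$

The law of $W$ does not depend on $N$. The regrets $R_N(P^w)$ are measurable in $w$ and, by Assumption 2.1, uniformly bounded. Fatou's lemma therefore gives $\limsup_N\mathbb ER_N(P^W)\le\epsilon$, and hence

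$$L\ge\frac{S^{3/2}}{2400\,\kappa_0\,\theta}. \tag{4.11}$$

For $y\in Y$ and $E\subset Y$, put $\beta_y(x):=(1-d(x,y)/\eta)_+$ and $\beta_E:=\sum_{y\in E}\beta_y$. The functions $\beta_y$ have disjoint supports, and each $\beta_E$ is $1/\eta$-Lipschitz. Let $\Pi_I$ be the projection of $\mathbb R$ onto $I$.

Part (i). Let $Z_0$ and $Z_1$ be the minimum and the maximum of an optimally coupled pair with laws $\sigma$ and $\sigma'$. Then $\mathbb E(Z_1-Z_0)=D$. Let $U$ be uniform on $[0,1]$ and independent of this pair. For $t\in[0,1]$, put

$$Z_t:=Z_0+\min\{1,(2t-U)_+\}(Z_1-Z_0),\qquad\zeta(t):=\varrho(\text{law of }Z_t).$$

By monotonicity of $\varrho$, the function $\zeta$ is nondecreasing and $\zeta(1)-\zeta(0)\ge G$. It is also continuous. Indeed, the law of $2t-U$ is continuous in total variation, while $\sup_u|u(Z_t)|$ is bounded by an integrable function of $(Z_0,Z_1)$.

Let $J=120$. There are $\lfloor G/(J\epsilon)\rfloor\ge G/(2J\epsilon)$ nonoverlapping subintervals of $[0,1]$ on each of which $\zeta$ rises by $J\epsilon$. One of them has length at most $2J\epsilon/G$. In it, choose $t_0<\dots<t_J$ with $\zeta(t_j)=\zeta(t_0)+j\epsilon$. Let $\tau$ be the piecewise linear function on $[0,1]$ with $\tau(j/J)=t_j$. Then

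$$\operatorname{Lip}(\tau)\le\frac{2J^2\epsilon}G,\qquad|\zeta(\tau(p))-\zeta(t_0)-J\epsilon p|\le\epsilon\quad(0\le p\le1). \tag{4.12}$$

Index the coordinates of $\xi$ by $0$ and the points of $Y$, and let

$$f(x,\xi):=\Pi_I\Big((1-\beta_Y(x))\xi_0+\sum_{y\in Y}\beta_y(x)\xi_y\Big).$$

This is admissible for the maximum norm. Let $P^w$ be the law of the vector with $\xi_0=Z_{\tau(0)}$ and $\xi_y=Z_{\tau(p_w(y))}$.

Since $|Z_t-Z_{t'}|\le2|t-t'|(Z_1-Z_0)$ and $|p_w-p_{w'}|\le\|w-w'\|_{TV}$, the first inequality of (4.10) holds with $\kappa_0=4J^2\epsilon D/G$. Monotonicity gives $v(x,P^w)\le\zeta(\tau(p_w(x)))$ on $X$, with equality on $Y$. By (4.12), the second inequality holds with $\gamma_1=J\epsilon$ and $\gamma_0=2\epsilon$. Thus $\theta=1/40$, and (4.11) gives the claim.

Part (ii). Index the coordinates of $\xi$ by $0$ and the subsets $E\subset Y$, with unit vectors $\mathbf e_0$ and $\mathbf e_E$. Let

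$$f(x,\xi):=\Pi_I\Big(\tfrac12\xi_0+\max_{E\subset Y}\min\{\tfrac12\xi_E,\ h\beta_E(x)\}\Big).$$

This is admissible for the Euclidean norm and $(h/\eta)$-Lipschitz in $x$. We have $f(x,2t\mathbf e_0)=t$ for $t\in I$. At the points $\xi^E:=2a\mathbf e_0+2h\mathbf e_E$ we have $f(x,\xi^E)=a+h\beta_E(x)$.

Draw $\omega$ from $w$, and then include each $y\in Y$ in a random set independently with probability $q_\omega(y)$. Let $\nu^w$ be the law of this set, which contains $y$ with probability $p_w(y)$. Put

$$P^w:=\sum_t\sigma_*(\{t\})\delta_{2t\mathbf e_0}+m\sum_E\nu^w(E)\delta_{\xi^E}.$$

The points $\xi^E$ are within $3h$ of each other, and $\|\nu^w-\nu^{w'}\|_{TV}\le\|w-w'\|_{TV}$. So we may take $\kappa_0=3mh$. With $\chi$ as in (4.9), we have $v(x,P^w)\le\chi(p_w(x))$ on $X$, with equality on $Y$. Thus (4.10) holds with $\gamma_1=G$ and $\gamma_0=0$. Now $\theta=\epsilon/G$, and (4.11) gives the claim. ■

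**Proof of Theorem 2.1.** Part (i). If $\Lambda_{\epsilon/2}=0$, a constant estimator is $\epsilon$-optimal. Otherwise the upper bound is either infinite or follows from Theorem 3.1 with both parameters equal to $\epsilon/2$.

For the lower bound, let $0<\lambda<\Lambda_{120\epsilon}$. By (2.1) there are $\sigma,\sigma'$ with $G>120\epsilon+\lambda D$. Theorem 4.1(i) and Lemma 4.1 give $L^*(\epsilon)\ge c\lambda\gamma/\epsilon$ for every $0<\gamma<\Gamma(X)$. Take suprema over $\lambda$ and $\gamma$.

Part (ii). The upper bound is Theorem 3.1 with $\alpha=0$.

Finitely supported laws are dense in $\mathcal M(I)$, so two of them satisfy $|\varrho(\sigma)-\varrho(\sigma')|>\frac12\Lambda_0\mathsf d_K(\sigma,\sigma')$. Carry out the finitely many transfers of an optimal transport plan one at a time. One of them, read in the upward direction, is a move with $\chi(1)-\chi(0)>\Lambda_0mh/2$.

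The continuous concave function $\chi(p)-p\Lambda_0mh/2$ therefore has a maximizer $p_0>0$ and is nondecreasing on $[0,p_0]$. Replace $m$ by $mp_0$, and add the unused mass at $a$ to $\sigma_*$. The new move depends only on $\mathcal U$ and has a gain $G$ with $G/(mh)=\Lambda_0/2$. Theorem 4.1(ii) and Lemma 4.1 give the lower bound with $\epsilon_0=G/40$.

Part (iii). If $\Lambda_\alpha<\infty$ for all $\alpha>0$, then $\varrho$ is uniformly continuous by (2.1). Conversely, suppose that $\varrho$ changes by at most $\alpha$ over distances at most $r$. Cutting the segment from $\sigma$ to $\sigma'$ into $\lceil\mathsf d_K(\sigma,\sigma')/r\rceil$ equal pieces gives $\Lambda_\alpha\le\alpha/r$. Since $\varrho$ is not constant, $\Lambda_\alpha>0$ for small $\alpha$. The statement now follows from (i). ■

**Remark 4.1 (Scalar data)** The payoffs above use many data coordinates. Theorem 4.1(ii) also holds with $k=1$, if $\epsilon$ is below a threshold that may depend on the tree.

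Choose widely spaced points $\xi^t$ and $\xi^E$ on the line, where $t$ runs over the atoms of $\sigma_*$. Set $f(x,\xi^t)=t$, $f(x,\xi^E)=a$ and $f(x,\xi^E+h)=a+h\beta_E(x)$. Interpolate linearly in $\xi$ and extend by constants. Let $P^w$ give mass $\sigma_*(\{t\})$ to $\xi^t$. With $\bar w$ the uniform law on $\Omega$, give total mass $m\nu^{\bar w}(E)$ to the pair $\{\xi^E,\xi^E+h\}$, of which $m\min\{\nu^w(E)/2,\nu^{\bar w}(E)\}$ sits at the upper point.

Then we may take $\kappa_0=mh$. For small $\theta$, (4.4) gives $W\le2\bar w$. So the second inequality of (4.10), which is needed only at $w=W$, holds with $\gamma_1=G/2$ and $\gamma_0=0$, and (4.11) applies.

### 4.4 A special case

When $I=\mathbb R$ and $\mathcal U$ contains only the identity, (1.1) is the stochastic program $\max_{x\in X}\mathbb E_P[f(x,\xi)]$. If $f$ is also Lipschitz in $x$, the scales of $X$ below $\epsilon$ drop out, and the answer is finite even when $\Gamma(X)=\infty$.

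Let $L_{\rm SP}(\epsilon)$ be the supremum of $L(\epsilon;f)$ over the payoffs that are admissible for the Euclidean norm and 1-Lipschitz in $x$. Let $\Gamma_\rho(X)$ be the supremum of $\Gamma(Z)$ over the subsets $Z\subset X$ whose distinct points are at distance at least $\rho$. A singleton has $\Gamma(Z)=0$.

**Corollary 4.1 (Lipschitz stochastic programs)** *For every compact metric space $X$ and every $\epsilon>0$,*

$$c\,\frac{\Gamma_{C\epsilon}(X)}\epsilon\le L_{\rm SP}(\epsilon)\le2\,\frac{\Gamma_{\epsilon/2}(X)}\epsilon.$$

**Proof.** Restricting the decisions to a maximal $\epsilon/2$-separated set costs at most $\epsilon/2$. Theorem 3.1 on this set, with tolerance $\epsilon/2$ and $\Lambda_0=1$, gives the upper bound.

For the lower bound, apply Lemma 4.1 to a $\rho$-separated set with at least two points, where $\rho=20480\epsilon$. The resulting tree has $\eta\ge40\epsilon$. The move with $m=1$, $a=0$ and $h=40\epsilon$ has gain $40\epsilon$. So Theorem 4.1(ii) applies and produces a payoff that is 1-Lipschitz in $x$. ■

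## 5 Applications

### 5.1 S-shaped power utilities

Example 3.1 of [9] considers the utilities

$$u(t)=\begin{cases}t^\gamma,&t\ge0,\\-(-t)^{\gamma'},&t<0,\end{cases}\qquad\gamma\in[1/4,1/2],\quad\gamma'\in[1/3,1/2].$$

They have infinite slope at zero, so the Lipschitz hypothesis behind (1.2) fails in general.

**Corollary 5.1** *For this ambiguity set and $0<\epsilon\le1/80$,*

$$L_2^*(\epsilon)\asymp L^*(\epsilon)\asymp\Gamma(X)\,\epsilon^{-4}.$$

**Proof.** Let $0<h\le1$. Each $u$ varies by at most $2h^{1/4}$ on $[-h,h]$ and has slope at most $h^{-3/4}$ elsewhere. Hence $\Lambda_{2h^{1/4}}\le h^{-3/4}$, and Theorem 2.1(i) gives the upper bound.

For the lower bound, use the move with $\sigma_*=\frac12\delta_{16}$, $m=\frac12$ and $a=0$. The expected utility $\frac12(16^\gamma+ph^\gamma)$ increases with $\gamma$, because $h^\gamma|\log h|\le4/e<16^\gamma\log16$. Thus $\chi(p)=1+ph^{1/4}/2$, and the gain is $h^{1/4}/2$. Apply Theorem 4.1(ii) and Lemma 4.1 with $h=(80\epsilon)^4$. ■

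### 5.2 Portfolio selection

Theorem 2.1 concerns the worst payoff, and a particular model may be easier. We show that the standard portfolio model already has the worst possible dependence on the dimension.

Let $X$ be the unit simplex in $\mathbb R^n$ with the $\ell_1$ distance, which measures turnover. Let $I=\mathbb R$ and $f(x,\xi)=x^\top\xi$. This payoff is admissible for the Euclidean norm.

**Theorem 5.1** *Suppose that $\Lambda_0<\infty$.*

*(i) If every $u\in\mathcal U$ equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, then for each $n\ge19$ there is $\epsilon_n>0$ such that*

$$cn/\epsilon\le L(\epsilon;f)\le C\Lambda_0n/\epsilon\qquad\text{for }0<\epsilon\le\epsilon_n.$$

*(ii) If every $u\in\mathcal U$ is concave, then $L(\epsilon;f)\le2\pi\Lambda_0\sqrt n/\epsilon$ for all $\epsilon>0$.*

**Proof.** Part (i). The upper bound follows from Theorem 3.1 and Example 2.1(b).

For the lower bound, let $m=\lfloor(n-1)/18\rfloor$. By the Gilbert–Varshamov bound there are $2^m$ binary words of length $8m$ at mutual Hamming distance at least $2m$. Index them by $s\in\{0,1\}^m$. Define a portfolio $y^s$ by

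$$y^s_i=\frac{s_i}{4m},\qquad y^s_{m+i}=\frac{1-s_i}{4m}\quad(1\le i\le m),\qquad y^s_n=\frac12,$$

and use the remaining mass $1/4$ to record the word of $s$ and its complement, both scaled by $1/(32m)$, in $16m$ further coordinates. These portfolios form a set $Y$ with mutual distances at least $1/8$.

Let $V_s$ be the open ball in $X$ of radius $1/(32m)$ around $y^s$. The balls are at least $1/16$ apart. Hence there are 16-Lipschitz functions $g_i:X\to[0,1]$ with $g_i=s_i$ on $V_s$ for all $s$.

We first construct scenarios that penalize portfolios outside these balls. Let $\ell_1,\dots,\ell_n$ be the coordinate functions, and let $\ell_0$ be a linear form that is injective on the finite grid $\prod_{j\ge1}\ell_j(Y)$. Then $x\in Y$ if and only if $\ell_j(x)\in\ell_j(Y)$ for all $0\le j\le n$. By compactness, a sufficiently large $R$ has two properties:

- distinct values of each $\ell_j$ on $Y$ differ by at least $2/R$;
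- each $x\in X\setminus\bigcup_sV_s$ satisfies $\operatorname{dist}(\ell_j(x),\ell_j(Y))\ge1/R$ for some $j$.

For each $j$ and each $r\in\ell_j(Y)$, take the two scenarios with payoffs $1\pm R(\ell_j(x)-r)$. They exist because affine functions on the simplex are linear. Their utilities add up to $1+u(1-R|\ell_j(x)-r|)$.

Give each of these scenarios mass $1/(2J)$, where $J$ is their number. For every $u\in\mathcal U$, their contribution to the expected utility is at most $v_*:=\frac14+\frac{n+1}{2J}$. It equals $v_*$ on $Y$ and is at most $v_*-1/(2J)$ outside $\bigcup_sV_s$.

Next, for $1\le j\le2m$, let

$$\xi^j:=12m\mathbf e_j-2\mathbf e_n,\qquad\tilde\xi^j:=12m\mathbf e_j-8\mathbf e_n.$$

For $x\in V_s$ we have $u(x^\top\xi^j)=\mathbf 1\{y^s_j>0\}$ and $u(x^\top\tilde\xi^j)=0$.

Let $\epsilon\le\epsilon_n:=1/(16J)$ and $\lambda:=4\epsilon$. For $t\in\{0,1\}^m$, complete the penalty scenarios to a law $P^t$ as follows. For each $j\le 2m$, put mass $\lambda/m$ on $\xi^j$ if $y^t_j>0$, and on $\tilde\xi^j$ otherwise. Put the remaining mass at the origin.

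On $V_s$ we then have $v(x,P^t)\le v_*+\lambda(1-\|s-t\|_1/m)$, with equality at $y^s$. Outside the balls, $v(x,P^t)\le v_*-1/(2J)+2\lambda\le v_*$. Therefore

$$\vartheta(P^t)-v(x,P^t)\ge\frac\lambda m\sum_{i=1}^m|g_i(x)-t_i|,\qquad x\in X.$$

If $t$ and $t'$ differ only in coordinate $i$, then $\mathsf d_K(P^t,P^{t'})\le12\lambda/m$. So every $L$-robust estimator satisfies

$$\int|g_i-t_i|\,d\mu_N(P^t)+\int|g_i-t'_i|\,d\mu_N(P^{t'})\ge1-\frac{192L\lambda}m.$$

The average of $R_N(P^t)$ over $t$ is thus at least $2\epsilon(1-768L\epsilon/m)$. If the estimator is $\epsilon$-optimal, it follows that $L\ge m/(1536\epsilon)$.

Part (ii). We use a variant of the functional Steiner point [19]. For a continuous concave function $F$ on $X$, let $F^*(z):=\max_{x\in X}\{F(x)+z^\top x\}$. Let $a=\epsilon/2$, and let $Z$ have independent coordinates with density $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$. Put $x(F):=\mathbb E\nabla F^*(Z)$.

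Almost surely, $\nabla F^*(Z)$ is the maximizer in the definition of $F^*(Z)$, and so is $2a$-optimal for $F$. By concavity, $x(F)$ is $\epsilon$-optimal for $F$.

Integration by parts gives $x_i(F)=\mathbb E[F^*(Z)W_i]$, where $W_i=(\pi/a)\tan(\pi Z_i/(2a))$. The $W_i$ are orthogonal, with $\mathbb EW_i^2=\pi^2/a^2$. By Bessel's inequality,

$$\|x(F)-x(F')\|_1\le\sqrt n\,\|x(F)-x(F')\|_2\le\frac{2\pi\sqrt n}\epsilon\|F-F'\|_\infty.$$

Since $v(\cdot,P_N)$ is concave, the proof of Theorem 3.1 applies with $\alpha=0$ and $\Phi_\epsilon(F)=\delta_{x(F)}$. ■

Guo and Xu [9] found that flat tails of S-shaped utilities favour the qualitative robustness of the optimal value. Theorem 5.1 shows that this advantage does not extend to accurate decisions. For small $\epsilon$, utilities with completely flat tails force a constant of order $n/\epsilon$, whereas concave utilities with the same modulus $\Lambda_0$ need at most order $\sqrt n/\epsilon$.

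## Appendix

**Proof of Lemma 4.1.** For nonempty $Z\subset X$, let $\Theta(Z)$ be the supremum of the sizes of the separated trees in $Z$ whose scales are all at least $\rho/128$. Put $D:=\Delta(X)$. A tree with two points shows that $\Theta(X)\ge D^{2/3}$. It suffices to prove $\Gamma(X)^{2/3}\le C\,\Theta(X)$, and we may assume that $\Theta(X)<\infty$.

*Step 1: greedy partitions.* For $j\ge-1$, put

$$a_j:=32^{-j}D,\qquad\Theta_j(x):=\Theta(\bar B(x,a_j/8)),$$

where $\bar B$ denotes a closed ball. We construct partitions $\mathcal B_j$ whose cells have diameter at most $2a_j$, starting with $\mathcal B_0=\{X\}$.

To split a cell $B\in\mathcal B_{j-1}$, choose points $x_1,x_2,\dots$ successively. The point $x_i$ lies in the part of $B$ not yet removed, and $\Theta_j(x_i)$ is within $a_j^{2/3}$ of the supremum of $\Theta_j$ over that part. The $i$th piece consists of the remaining points at distance at most $a_j$ from $x_i$, and is then removed. The process stops by compactness.

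Let $n_j(x)$ be the number of the piece containing $x$, and put $M_j(x):=\lfloor\log_2n_j(x)\rfloor$. We claim that for $j\ge1$,

$$\Theta_{j-2}(x)\ge\Theta_j(x)+\big(a_jM_j(x)/2\big)^{2/3}-a_j^{2/3}. \tag{A.1}$$

This is clear if $M:=M_j(x)=0$. Suppose that $M\ge1$. The balls $\bar B(x_i,a_j/8)$, $i\le2^M$, are at mutual distance at least $3a_j/4$ and have diameter at most $a_j/4$. They lie in $\bar B(x,4a_{j-1})=\bar B(x,a_{j-2}/8)$. Since $x$ had not been removed when $x_i$ was chosen, $\Theta_j(x_i)\ge\Theta_j(x)-a_j^{2/3}$.

Take a tree of almost maximal size in each ball, and join these trees under a new root of scale $a_j/2$. Conditions (a) and (b) of Definition 4.1 hold. Moreover $B$ has at least two points, so $\rho\le2a_{j-1}$ and $a_j/2\ge\rho/128$. This proves (A.1).

The differences $\Theta_{j-2}(x)-\Theta_j(x)$ sum to at most $2\Theta(X)$, and $\log_2(2n_j)\le M_j+2$. Hence

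$$\sum_{j\ge1}\big(a_j\log_2(2n_j(x))\big)^{2/3}\le C\,\Theta(X)\qquad\text{for all }x\in X. \tag{A.2}$$

*Step 2: an admissible sequence.* Give a finite word $(n_1,\dots,n_j)$ of positive integers the cost $\sum_{i\le j}2\log_2(2n_i)$. The sum of $2^{-\text{cost}}$ over all words, including the empty word, is $\sum_{j\ge0}(\pi^2/24)^j<2$. So fewer than $2^{2^l}$ words have cost at most $2^l-1$.

Let $K_j(x)$ be the cost of $(n_1(x),\dots,n_j(x))$, and let $j_l(x)$ be the largest $j\ge0$ with $K_j(x)\le2^l-1$. Let $\mathcal A_l$ group the points of $X$ according to the word $(n_1(x),\dots,n_{j_l(x)}(x))$. The word at level $l+1$ determines the word at level $l$, and the word at level 0 is empty. Thus $(\mathcal A_l)$ is admissible, and $\Delta(A_l(x))\le2a_{j_l(x)}$.

If $j_l(x)=j$, then $2^l<K_{j+1}(x)+1\le2K_{j+1}(x)$. Summing geometric series and using the subadditivity of $t\mapsto t^{2/3}$, we obtain

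$$\begin{aligned}\sum_{l\ge0}\big(2^l\Delta(A_l(x))\big)^{2/3}&\le C\sum_{j\ge0}\big(a_jK_{j+1}(x)\big)^{2/3}\\&\le C\sum_{j\ge0}a_j^{2/3}\sum_{i=1}^{j+1}\big(\log_2(2n_i(x))\big)^{2/3}\\&\le C\sum_{i\ge1}\big(a_i\log_2(2n_i(x))\big)^{2/3}.\end{aligned}$$

By (A.2), the last sum is at most $C\,\Theta(X)$. ■
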